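# Polynomial Oscillation Bounds for the Hybrid Steepest-Descent Method in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m$-accretive operator with a zero in a real $L_p$ space, $1<p<\infty$, and let $\mathcal F$ be Lipschitzian and strongly accretive on the whole space. We prove that the curve defined by $0\in\mathcal Fv_\lambda+\lambda Av_\lambda$ makes at most $C\varepsilon^{-\gamma}$ jumps of relative size $\varepsilon$. The constants depend only on $p$ and on the constants of $\mathcal F$. A bound of the same kind holds for the hybrid steepest-descent iterates of any nonexpansive self-mapping of $L_p$ with a fixed point, when $I-\mathcal F$ is a contraction and the steps are $(n+1)^{-a}$, $0<a<1$. We determine the exponent in two cases. For the curve in a Hilbert space, the critical exponent is $\pi/\arccos\kappa$, where $\kappa<1$ is the Lipschitz constant of $I-\mathcal F$. For sunny nonexpansive retractions of $L_p$ onto nested sets, it is $\max\{p,p/(p-1)\}$.

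## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, and let $\mathcal F:X\to X$ be strongly accretive. For a closed convex set $K$, consider the variational inequality

$$\text{find } x^*\in K\quad\text{such that}\quad\langle\mathcal Fx^*,J(v-x^*)\rangle\ge0\quad\forall v\in K.\tag{1.1}$$

When $X$ is a Hilbert space and $K$ is the fixed point set $F[T]$ of a nonexpansive mapping, Yamada [1] solved (1.1) by the hybrid steepest-descent method

$$x_{n+1}=T[x_n-\alpha_n\mathcal Fx_n].\tag{1.2}$$

Sahu, Wong and Yao [2] carried the method over to a class of Banach spaces containing $L_p$, $1<p<\infty$. Their proof rests on the strong convergence, as $\lambda\to\infty$, of the *regularization curve*

$$0\in\mathcal Fv_\lambda+\lambda Av_\lambda,\qquad\lambda>0,\tag{1.3}$$

where $A=I-T$. Up to parametrization, this is the curve of [2, Theorem 3.3]. For $\mathcal F=I-u$ it is the resolvent curve $(I+\lambda A)^{-1}u$ of Reich's theorem [3].

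No rate of convergence can hold for all $A$, as the operators $A=\eta I$ show; see also Neumann [4]. One can ask instead how often the approximations change appreciably. For a family $(x_t)$ with a linearly ordered index set, let $N_\varepsilon(x_t)$ be the supremum of all $n$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n\quad\text{with}\quad\|x_{t_i}-x_{s_i}\|\ge\varepsilon .$$

This is the number of $\varepsilon$-*jumps*, or $\varepsilon$-fluctuations.

For resolvents in a Hilbert space, a Pythagorean inequality gives $N_\varepsilon=O(\varepsilon^{-2})$; see Kohlenbach [5]. Avigad and Rute [6] obtained polynomial bounds for ergodic averages of *linear* contractions in uniformly convex spaces of power type. For nonlinear mappings, Kohlenbach and Sipoş [7] and Sipoş [8] obtained rates of metastability for Reich's theorem in uniformly convex and uniformly smooth spaces. Körnlein [9] and Kohlenbach and Pinto [10] obtained such rates for hybrid steepest-descent and viscosity methods. A rate of metastability is weaker than a bound on $N_\varepsilon$, and the rates in [7, 8] are defined by nested recursions. This suggests the following question.

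*Question 1.1.* In $L_p$, is the number of $\varepsilon$-jumps of (1.2) and (1.3) bounded by a power of $1/\varepsilon$, uniformly in the operator and in the dimension?

We answer it affirmatively for $m$-accretive operators, and hence for mappings $T$ defined on the whole space. Our hypothesis is:

**(H)** $X=L_p(\mu)$ is real, $1<p<\infty$; $A\subset X\times X$ is $m$-accretive and $z\in A^{-1}0$; the mapping $f=I-\mathcal F:X\to X$ is $\kappa$-Lipschitzian with $0\le\kappa<1$; and $D>0$ satisfies $\|\mathcal Fz\|\le(1-\kappa)D$.

The conditions on $\mathcal F$ in [2] make $I-\mathcal F$ a contraction [2, Proposition 3.1]. Moreover, every Lipschitzian strongly accretive operator on $X$ has a positive multiple with this property (Section 2.1), and passing to a multiple only reparametrizes (1.3). Write $p'=p/(p-1)$. The results are as follows.

1. Under (H), $N_{\varepsilon D}(v_\lambda)\le C\varepsilon^{-\gamma}$ for $0<\varepsilon\le1$, where $C,\gamma$ depend only on $p,\kappa$ (Theorem 4.4). A polynomial bound follows for (1.2) with $\alpha_n=(n+1)^{-a}$, $0<a<1$ (Theorem 5.1).
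2. For the curve with $p=2$, every $\gamma>\pi/\arccos\kappa$ is admissible and no $\gamma<\pi/\arccos\kappa$ is (Theorem 4.1 and Section 6).
3. For sunny nonexpansive retractions of $L_p$ onto nested sets, the optimal exponent is $\max\{p,p'\}$ (Theorem 5.3 and Example 6.1).

For $p\ne2$ we do not determine the best exponent in the first result.

The proof for $p\neq2$ has two parts. First, the approximate zeros of $A$ are almost closed under all monotone affine-equivariant pointwise operations. This is a quantitative counterpart of the rigidity of nonexpansive retracts studied by Beauzamy and Maurey [11] and Davis and Enflo [12], and it uses the interpolation argument of Baker and Pixley [13]. Second, these operations suffice to build an auxiliary sequence that replaces the Pythagorean inequality. It is an implicit mirror descent [14] whose mirror map is an integral of scalar filters. For $p>2$ that integral is a Prandtl–Ishlinskii hysteresis operator [15]. Decomposition by thresholds is familiar from interpolation proofs of variational inequalities for martingales [16]. The Hilbert space proof uses a multiplier of Zames–Falb type [17]; a related estimate for linear Galerkin problems is due to Feischl [18].

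Section 2 collects preliminaries, and Section 3 proves the closure property. Section 4 treats the curve. Applications and examples occupy Sections 5 and 6.

## 2. Preliminaries and Notations

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $p$ and, when $\mathcal F$ is present, on $\kappa$, unless stated otherwise.

### 2.1. Geometry of $L_p$

Put $\phi(\eta)=|\eta|^{p-2}\eta$, applied pointwise to functions, so that $Jx=\|x\|^{2-p}\phi(x)$. With $\sigma=\min\{1,p-1\}$, the corresponding scalar inequality and Hölder's inequality give

$$\|\phi(x)-\phi(y)\|_{p'}\le C(\|x\|+\|y\|)^{p-1-\sigma}\|x-y\|^\sigma.\tag{2.1}$$

*Fact 2.1* (see [19]). Let $q=\max\{p,2\}$ and $q_0=\min\{p,2\}$. In every $L_p$ space,

$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2,\tag{2.2}$$

$$\|x+y\|^{q_0}\le\|x\|^{q_0}+q_0\|x\|^{q_0-2}\langle y,Jx\rangle+C\|y\|^{q_0}.$$

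If $\mathcal F$ is $L$-Lipschitzian and $\delta$-strongly accretive, the last inequality shows that $I-\alpha\mathcal F$ has Lipschitz constant at most $(1-q_0\alpha\delta+C\alpha^{q_0}L^{q_0})^{1/q_0}$. For a suitable $\alpha>0$, this number is less than $1$ and depends only on $p$ and $L/\delta$.

### 2.2. Retractions and Fixed Points

*Fact 2.2* ([3] and [2, Facts 2.6 and 2.7]). In $L_p$, $1<p<\infty$, the following hold.

(a) A nonempty fixed point set $K$ of a nonexpansive self-mapping of the space is the range of a sunny nonexpansive retraction $Q$.

(b) The point $Qu$ is the unique $y\in K$ such that $\langle u-y,\phi(y-x)\rangle\ge0$ for all $x\in K$.

(c) If two nonexpansive mappings have a common fixed point, then every strict convex combination of them fixes exactly their common fixed points.

### 2.3. The Regularization Curve

Assume (H), and write $R_\lambda=(I+\lambda A)^{-1}$. The point $v_\lambda$ is the unique fixed point of the contraction $R_\lambda f$. In proofs we translate and rescale so that $z=0$ and $D=1$. Then $f$ and $R_\lambda$ preserve the unit ball, so

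$$\|v_\lambda\|\le1,\qquad\|f(v_\lambda)\|\le1,\qquad\|\mathcal Fv_\lambda\|\le2.\tag{2.3}$$

For $\lambda<\lambda'$ we have $v_{\lambda'}=R_\lambda\big(f(v_{\lambda'})+(1-\lambda/\lambda')\mathcal Fv_{\lambda'}\big)$. Hence

$$\|v_\lambda-v_{\lambda'}\|\le\frac2{1-\kappa}\log\frac{\lambda'}\lambda.\tag{2.4}$$

### 2.4. Sequences

Sequences $x=(x_t)_{t\in\mathbb Z}$ are normed in $\ell_p(\mathbb Z;X)$, which is again an $L_p$ space. Put

$$(\tau x)_t=x_{t-1},\qquad M_\ell=\ell^{-1}(I+\tau+\dots+\tau^{\ell-1}).$$

The adjoint of $M_\ell$ is $M_\ell$ followed by a shift. Given $N$, let $\chi$ be the indicator of $\{1,\dots,N\}$, and define

$$\mathbf f(x)_t=f(x_t)-f(0)+\chi_tf(0).$$

The mapping $\mathbf f$ is $\kappa$-Lipschitzian. If $y$ vanishes outside $\{1,\dots,N\}$, then $\mathbf f(y)_t=\chi_tf(y_t)$. Under the above normalization,

$$\|(I-\tau^m)\mathbf f(x)\|\le\kappa\|(I-\tau^m)x\|+\|(I-\tau^m)\chi\|.\tag{2.5}$$

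## 3. Means of Approximate Zeros

Throughout this section $p\ne2$. A function $g:\mathbb R^m\to\mathbb R$ is called a *mean* if it is nondecreasing in each variable and

$$g(a\xi+b\mathbf 1)=ag(\xi)+b\qquad\text{for all real }a,b.$$

A mean lies between the least and the greatest of its arguments, and it is $1$-Lipschitzian for the maximum norm. Compositions of means are means. Write $\operatorname{osc}\xi=\max_j\xi_j-\min_j\xi_j$.

Given weights $\pi_1,\pi_2,\pi_3\ge0$ with sum $1$, the *center* of $\xi_1,\xi_2,\xi_3$ is the minimizer of $\sum_i\pi_i|x-\xi_i|^p$. It is the root of $\sum_i\pi_i\phi(x-\xi_i)=0$, and so it is a mean. Taking $\pi_3=0$ gives all convex combinations of $\xi_1,\xi_2$.

A *circuit of depth* $0$ is a coordinate function. A circuit of depth at most $k+1$ is a center of three circuits of depth at most $k$.

*Proposition 3.1.* For every $j\ge1$ there is a circuit $G$ of three variables, of depth at most $Cj^C$, such that

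$$|G(\xi)-\operatorname{med}\xi|\le2^{-j}\operatorname{osc}\xi,$$

where $\operatorname{med}$ denotes the median.

*Proof.* Let $e_1,e_2,e_3$ be the unit vectors. For each $\xi$ there is an $i$ such that $\xi\le(\operatorname{med}\xi)\mathbf1+(\operatorname{osc}\xi)e_i$. Applying this to $\xi$ and $-\xi$, we see that it suffices to achieve $G(e_i)\le2^{-j}$ for all $i$.

*Step 1. There are circuits $S_j$ of depth at most $2j$ such that*

$$S_j(e_1)=S_j(e_2)=\frac{1-x_j}2,\qquad S_j(e_3)\le2^{-j},\qquad x_j\ge cj^{-C}\quad(j\ge1).$$

Start with $S_0(\xi)=\xi_3$ and $x_0=1$. In the recursive step write $x=x_j$ and $x'=x_{j+1}$. Both constructions below are symmetric in $\xi_1,\xi_2$.

If $p<2$, let $S_{j+1}$ be the center of $\xi_1,\xi_2,S_j$ with equal weights. Then $S_{j+1}(e_3)\le S_j(e_3)/2$. At $e_1$, the substitution $\eta\mapsto1-2\eta$ shows that $x'$ is the center of $-1,1,x$. Thus $0<x'<x$ and

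$$(x-x')^{p-1}=(1+x')^{p-1}-(1-x')^{p-1}\le2x'.$$

If $p>2$, put $\theta=\sqrt x/2$, and let $S_{j+1}$ be the center of

$$(1-\theta)S_j+\theta\xi_1,\qquad(1-\theta)S_j+\theta\xi_2,\qquad(\xi_1+\xi_2)/2$$

with weights $1/4,1/4,1/2$. Again $S_{j+1}(e_3)\le S_j(e_3)/2$. With $d=(1-\theta)x-x'$, the equation for $x'$ is

$$2\phi(x')=\phi(d+\theta)+\phi(d-\theta).$$

It follows that $x'>0$ and $d>0$. The right-hand side is at least $\theta^{p-2}d$, as one sees by differentiating in $d$. Since $x'\le x$, we obtain $d\le2^{p-1}(x')^{p/2}$. Therefore $x\le2(x'+d)\le Cx'$, and

$$x-x'=\theta x+d\le C(x')^{3/2}+C(x')^{p/2}.$$

In both cases $0<x-x'\le C(x')^{1+\nu}$ for some $\nu=\nu(p)>0$. By the mean value theorem, $x_{j+1}^{-\nu}-x_j^{-\nu}\le C$. Hence $x_j\ge cj^{-1/\nu}$.

*Step 2. Amplification.* Put $\rho=(1-x_j)/2$. For $a,b\ge0$, monotonicity and equivariance give

$$S_j(a,b,0)\le S_j(a,b,\min\{a,b\})=\min\{(1-\rho)a+\rho b,\ \rho a+(1-\rho)b\},$$

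$$S_j(a,b,1)\le\max\{a,b\}+2^{-j}.$$

For $i\in\mathbb Z$, let $G_{0,i}=\xi_1$ if $i\le0$ and $G_{0,i}=\xi_2$ if $i>0$. Define

$$G_{k+1,i}=S_j(G_{k,i-1},G_{k,i+1},\xi_3).$$

The second inequality gives $G_{k,0}(e_3)\le k2^{-j}$. By the first, $G_{k,0}(e_2)$ is at most the probability that a sum of $k$ independent signs with mean $-x_j$ is positive. Likewise, $G_{k,0}(e_1)$ is at most the probability that a sum of $k$ independent signs with mean $x_j$ is nonpositive. By Hoeffding's inequality, both are at most $\exp(-kx_j^2/2)$.

Take $k=\lceil2jx_j^{-2}\rceil$. All three values are then at most $Cj^C2^{-j}$, and the depth is at most $2jk\le Cj^C$. Replacing $j$ by a large fixed multiple of $j$ finishes the proof. □

*Proposition 3.2.* Let $N\ge2$ and $m\le N$. For every mean $g$ of $m$ variables there is a circuit $\tilde g$ of depth at most $N^C$ with $|g(\xi)-\tilde g(\xi)|\le8^{-N}\operatorname{osc}\xi$.

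*Proof.* Let $\xi,\xi'\in\mathbb R^m$. If $a\xi_j+b\xi'_j\le d$ for all $j$, then

$$ag(\xi)=g(a\xi)\le g(d\mathbf1-b\xi')=d-bg(\xi').$$

Thus $(g(\xi),g(\xi'))$ lies in the convex hull of the points $(\xi_j,\xi_j')$. In other words, at any two points $g$ agrees with some convex combination of the coordinate functions.

Given $n\ge3$ points, split them into three nearly equal parts. Suppose that three functions interpolate $g$ on the respective complements of the parts. Then their median interpolates $g$ at all $n$ points. Each complement has at most $4n/5$ points. By induction, $g$ is interpolated at any $n$ points by a tree of medians of height $O(\log n)$ whose leaves are convex combinations.

Apply this to the grid of mesh $16^{-N}$ in $[0,1]^m$. We obtain a tree $g_1$ of height at most $CN^2$. Since $g$ and $g_1$ are means, $|g-g_1|\le16^{-N}\operatorname{osc}$ everywhere.

Now replace each median by the circuit of Proposition 3.1. Each level of the tree adds an error of at most $2^{-j}\operatorname{osc}\xi$. For $j$ a sufficiently large fixed multiple of $N$, the added error is at most $16^{-N}\operatorname{osc}\xi$. The leaves are circuits of depth at most $m$, so the total depth is at most $N^C$. □

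Means act on elements of $X=L_p(\mu)$ pointwise.

*Proposition 3.3.* Let $S:X\to X$ be nonexpansive, and let $0\le\theta\le1\le b$. Suppose that $\|z_i\|\le b$ and $\|Sz_i-z_i\|\le\theta$ for $i=1,2,3$. Then every center $z^*$ of $z_1,z_2,z_3$ satisfies

$$\|Sz^*-z^*\|\le C_0b\,\theta^{1/q},$$

where $C_0\ge1$ depends only on $p$. Furthermore, $F[S]$ is closed under all means.

*Proof.* In $L_p(\pi\times\mu)$ consider $U=(z^*-z_i)_i$ and $V=(Sz^*-z_i)_i$. The minimizing property of $z^*$ gives $\|U\|\le b$ and $\|U\|\le\|(U+V)/2\|$. Nonexpansiveness gives $\|V\|\le\|U\|+\theta$. By (2.2),

$$\|Sz^*-z^*\|^q=\|U-V\|^q\le Cb^{q-1}\theta.$$

Taking $\theta=0$ shows that $F[S]$ is closed under circuits. As it is a closed set, Proposition 3.2 gives the last assertion. □

Iterating Proposition 3.3 with one mapping $S$ would take a $q$th root at every level. We avoid this loss by changing the resolvent at each level.

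**Theorem 3.4.** *For $p\neq2$ there is $c_*=c_*(p)$ with the following property. Let $A$ be $m$-accretive in $L_p(\mu)$, let $N\ge2$, and let $g$ be a mean of $m\le N$ variables. Suppose that*

$$a_j\in Ay_j,\qquad\|y_j\|\le1,\qquad\|a_j\|\le\exp(-N^{c_*})\qquad(1\le j\le m).$$

*Then there are $w$ and $a\in Aw$ such that $\|g(y_1,\dots,y_m)-w\|+\|a\|\le2^{-N}$.*

*Proof.* Take $\tilde g$ from Proposition 3.2, of depth at most $k_0\le N^C$. Then $\|g(y)-\tilde g(y)\|\le2N8^{-N}\le2^{-N-1}$. Put

$$\eta=4^{-k_0}2^{-N-2},\qquad\theta=\Big(\frac\eta{2C_0N}\Big)^q,\qquad\beta_k=\theta^{-k}\exp(-N^{c_*}).$$

We claim that, for every circuit $G$ of depth at most $k\le k_0$, there are $w$ and $a\in Aw$ with

$$\|G(y)-w\|\le4^k\eta,\qquad\|a\|\le\beta_k.$$

This holds for $k=0$. Suppose that $G$ is a center of three circuits of depth at most $k<k_0$, and let $(w_i,a_i')$ be the corresponding pairs. Then $\|w_i\|\le2N$. The center $w^*$ of the $w_i$, with the same weights, satisfies $\|G(y)-w^*\|\le3\cdot4^k\eta$.

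Let $\lambda=\theta/\beta_k$. Since $w_i=R_\lambda(w_i+\lambda a_i')$, we have $\|R_\lambda w_i-w_i\|\le\theta$. Proposition 3.3 shows that $w=R_\lambda w^*$ satisfies $\|w-w^*\|\le\eta$. Moreover, $a=(w^*-w)/\lambda\in Aw$ has norm at most $\beta_{k+1}$. This proves the claim.

Finally, $k_0\log(1/\theta)\le Ck_0(k_0+N)$. For $c_*$ large enough, therefore, $\beta_{k_0}\le2^{-N-2}$. Apply the claim to $\tilde g$. □

## 4. Oscillation of the Regularization Curve

### 4.1. Hilbert Spaces

For $0<\nu<1$, the binomial series gives

$$H_\nu=(I-\tau)^\nu=\sum_{j\ge1}b_j(I-\tau^j),\qquad b_j>0,\quad\sum_jb_j=1.$$

The symbol $(1-e^{i\vartheta})^\nu$ has argument in $[-\nu\pi/2,\nu\pi/2]$. For square summable sequences in a Hilbert space, put

$$|x|_\nu^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\vartheta}|^\nu\,\|\hat x(\vartheta)\|^2\,d\vartheta.$$

Plancherel's theorem and the estimate $|\hat\chi(\vartheta)|\le\min\{N,\pi/|\vartheta|\}$ give

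$$\langle x,H_\nu x\rangle\ge\cos\frac{\nu\pi}2\,|x|_\nu^2,\qquad|\langle x,H_\nu y\rangle|\le|x|_\nu|y|_\nu,\qquad|\chi|_\nu^2\le C_\nu N^{1-\nu}.\tag{4.1}$$

**Theorem 4.1.** *Assume* (H) *with $p=2$. For every $\gamma>\pi/\arccos\kappa$ and $0<\varepsilon\le1$,*

$$N_{\varepsilon D}(v_\lambda)\le C(\kappa,\gamma)\,\varepsilon^{-\gamma}.$$

*Proof.* Put $\nu=2/\gamma$, so that $\nu<1$ and $\kappa<\cos(\nu\pi/2)$. Given $\lambda_1>\dots>\lambda_N$, let $y_t=v_{\lambda_t}$ for $1\le t\le N$ and $y_t=0$ otherwise. For $1\le j<t\le N$, monotonicity of $A$ and $\mathcal F$ gives

$$(\lambda_t^{-1}-\lambda_j^{-1})\langle\mathcal Fy_t,y_t-y_j\rangle\le-\lambda_j^{-1}\langle\mathcal Fy_t-\mathcal Fy_j,y_t-y_j\rangle\le0.$$

Also $\langle\mathcal Fy_t,y_t\rangle\le0$, because $0\in A0$. Consequently $\langle y-\mathbf f(y),H_\nu y\rangle\le0$.

The function $(1-\cos\vartheta)^{\nu/2}$ is a positive combination of the functions $1-\cos^k\vartheta$, and hence of the functions $1-\cos m\vartheta$. Thus $|x|_\nu^2=\sum_mc_m\|(I-\tau^m)x\|^2$ with $c_m\ge0$. By (4.1) and (2.5),

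$$\cos\frac{\nu\pi}2\,|y|_\nu\le|\mathbf f(y)|_\nu\le\kappa|y|_\nu+|\chi|_\nu.$$

Hence $\sum_t\|y_t-y_{t-1}\|^2\le4|y|_\nu^2\le C(\kappa,\gamma)N^{1-\nu}$. Taking for the $\lambda_t$ the endpoints of $n$ jumps, we get $n\varepsilon^2\le C(\kappa,\gamma)(2n)^{1-\nu}$. □

### 4.2. An Auxiliary Sequence in $L_p$

Let $p\ne2$, and put $s=1/\max\{p,p'\}$.

*Proposition 4.2.* For each $h\ge1$ there are means $g_t$ of $t+1$ variables, $t\ge0$, with the following property. Let $y$ be a sequence in $X$ that vanishes outside $\{1,\dots,N\}$. Put

$$x_t=g_t(y_0,\dots,y_t)\ \ (t\ge0),\qquad x_t=0\ \ (t<0),\qquad\xi=\phi(y-x).$$

Then $\langle y,\xi\rangle=E^p$ for some $E\ge0$, and, for all integers $\ell\ge1$,

(a) $\|y-x\|\le E\le\|y\|$;

(b) $\|x-\tau^\ell x\|\le C(\ell/h)^sE$;

(c) $\|M_\ell\xi\|_{p'}\le C(h/\ell)^sE^{p-1}$;

(d) $\|\xi_1+\dots+\xi_N\|_{p'}\le Ch^sN^{1/p-s}E^{p-1}$.

*Proof.* It suffices to treat $X=\mathbb R$. The general case follows by raising each inequality to the power $p$ or $p'$ and integrating.

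*Step 1. Construction.* For $r>0$, let $c_r(\eta)=\max\{-r,\min\{\eta,r\}\}$. Put

$$b_r(\eta)=c_r(\eta)\quad\text{if }p<2,\qquad b_r(\eta)=\eta-c_r(\eta)\quad\text{if }p>2.$$

Both $b_r$ and $\mathrm{id}-b_r$ are odd and nondecreasing. For real $x_0,x_1,\dots$, define

$$w_0^r=x_0,\qquad w_t^r=w_{t-1}^r+b_r(x_t-w_{t-1}^r),\qquad H_t=\int_0^\infty b_r(x_t-w_{t-1}^r)\,r^{p-3}\,dr.$$

Each $w_t^r$ is nondecreasing in $x_0,\dots,x_t$ and lies between their extremes. Write $\omega=\operatorname{osc}(x_0,\dots,x_t)$. The factor $b_r$ in the integral is bounded in modulus by $\min\{r,\omega\}$ if $p<2$, and by $\omega\mathbf 1_{r<\omega}$ if $p>2$. So $H_t$ is finite and continuous.

The function $H_t$ is nondecreasing in $x_t$, nonincreasing in the earlier variables, and invariant under a common translation. For $a\ne0$ we have $w_t^{|a|r}(ax)=aw_t^r(x)$. A change of variable then gives $H_t(ax)=\phi(a)H_t(x)$.

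Let $\Lambda=h^{sp}$. Given arbitrary real $y_0,y_1,\dots$, put $x_0=y_0$ and define $x_t$ recursively by

$$\Lambda H_t(x_0,\dots,x_t)=\phi(y_t-x_t).\tag{4.2}$$

The right-hand side decreases strictly from $+\infty$ to $-\infty$ as $x_t$ increases, so there is exactly one solution. By the properties of $H_t$, it is a mean of $x_0,\dots,x_{t-1},y_t$. By induction it is a mean $g_t$ of $y_0,\dots,y_t$.

*Step 2. An energy inequality.* Now let $y$ be as in the statement, and set all quantities equal to zero for $t\le0$. Put

$$\delta_t=\int_0^\infty(x_t-w_t^r)(w_t^r-w_{t-1}^r)\,r^{p-3}\,dr.$$

Since $c_r(\eta)(\eta-c_r(\eta))=r|\eta-c_r(\eta)|$,

$$\delta_t=\int_0^\infty|x_t-w_t^r|\,r^{p-2}dr\ \ (p<2),\qquad\delta_t=\int_0^\infty|w_t^r-w_{t-1}^r|\,r^{p-2}dr\ \ (p>2).$$

We have $\sum_{t\le n}w_t^r(w_t^r-w_{t-1}^r)\ge0$, and so $\sum_{t\le n}x_tH_t\ge\sum_{t\le n}\delta_t$. Also $y_t\xi_t=|y_t-x_t|^p+\Lambda x_tH_t$. Summing and letting $n\to\infty$ gives

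$$\langle y,\xi\rangle\ge\|y-x\|^p+\Lambda\Delta,\qquad\Delta:=\sum_t\delta_t.\tag{4.3}$$

Together with $\langle y,\xi\rangle\le\|y\|\,\|y-x\|^{p-1}$, this proves (a).

*Step 3. Increments.* Let $\Phi_t=\sum_{j\le t}H_j$. Fix $t$ and $\ell$, and write

$$d=|x_t-x_{t-\ell}|,\qquad W(r)=|w_t^r-w_{t-\ell}^r|.$$

Then $|\Phi_t-\Phi_{t-\ell}|\le\int_0^\infty W(r)r^{p-3}dr$.

Suppose that $p>2$, and let $\Gamma=\sum_{t-\ell<j\le t}\delta_j$. Here $|x_j-w_j^r|\le r$, so $|W(r)-d|\le2r$. Also $\int_0^\infty W(r)r^{p-2}dr\le\Gamma$. It follows that $d^p\le C\Gamma$. Splitting the integral at any $R>0$, we obtain

$$|\Phi_t-\Phi_{t-\ell}|\le C(dR^{p-2}+R^{p-1})+\Gamma/R.$$

Choose $R=\Gamma^{1/p}$, or let $R\to0$ if $\Gamma=0$. Thus

$$d^p\le C\Gamma,\qquad|\Phi_t-\Phi_{t-\ell}|^{p'}\le C\Gamma.\tag{4.4}$$

Suppose that $p<2$, and let $\Gamma=\delta_t+\delta_{t-\ell}$. Put $e(r)=|x_t-w_t^r|+|x_{t-\ell}-w_{t-\ell}^r|$. Here $W(r)\le r\ell$ and $|W(r)-d|\le e(r)$. Consequently,

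$$\Gamma=\int_0^\infty e(r)r^{p-2}dr\ge\int_0^{d/\ell}(d-r\ell)r^{p-2}dr=c\,d^p\ell^{1-p}.$$

Splitting at $R$ now gives

$$|\Phi_t-\Phi_{t-\ell}|\le C(\ell R^{p-1}+dR^{p-2})+\Gamma/R.$$

With $R=(\Gamma/\ell)^{1/p}$, and the same convention if $\Gamma=0$,

$$d^p\le C\ell^{p-1}\Gamma,\qquad|\Phi_t-\Phi_{t-\ell}|^{p'}\le C\ell^{p'-1}\Gamma.\tag{4.5}$$

Sum (4.4) or (4.5) over $t$. In both cases,

$$\|x-\tau^\ell x\|\le C\ell^s\Delta^{1/p},\qquad\|\Phi-\tau^\ell\Phi\|_{p'}\le C\ell^{1-s}\Delta^{1/p'}.$$

Since $\Lambda\Delta\le E^p$ and $M_\ell\xi=\Lambda\ell^{-1}(\Phi-\tau^\ell\Phi)$, we obtain (b) and (c).

*Step 4. Proof of* (d). For $p>2$, use (4.4) with $t=\ell=N$. For $p<2$, use the expansion in $\ell_p$

$$\chi=\sum_{j\ge0}(M_{2^j}-M_{2^{j+1}})\chi=\frac12\sum_{j\ge0}M_{2^j}(I-\tau^{2^j})\chi.$$

By (c), and since $0<s<1/p$,

$$|\langle\chi,\xi\rangle|\le Ch^sE^{p-1}\sum_{j\ge0}2^{-js}\min\{2^j,N\}^{1/p}\le Ch^sN^{1/p-s}E^{p-1}.\qquad\square$$

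### 4.3. The Main Theorem

*Proposition 4.3.* Let $p\ne2$, and let $f:X\to X$ be $\kappa$-Lipschitzian with $\kappa<1$ and $\|f(0)\|\le1-\kappa$. Put $\rho=(1+\kappa)/2$. There is an integer $B=B(p,\kappa)\ge2$ with the following property. Let $N=B^{4n}$ with $n\ge1$, let $y_0=0$, and let $y_1,\dots,y_N$ lie in the unit ball. Suppose that

$$\big\langle y_t-f(y_t),\,\phi\big(y_t-g(y_0,\dots,y_{t-1})\big)\big\rangle\le\frac1N\tag{4.6}$$

for $1\le t\le N$ and every mean $g$ of $t$ variables. Then

$$\min_{1\le t\le N}\|y_t-y_{t-1}\|\le C\rho^n.$$

*Proof.* Extend $y$ by zero. In this proof every point of $\mathbb Z$ has mass $1/N$. Thus $\|y\|\le1$, and Proposition 4.2(a)–(c) are unchanged. The constants $C$ below do not depend on $B$.

Put $u=\mathbf f(y)$. For $0\le k\le n$, let $h_k=NB^{-2k}$ and $\ell_k=h_k/B$. Let $x^k,\xi^k,E_k$ be given by Proposition 4.2 with $h=h_k$. We prove by induction that

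$$E_k\le\rho^k.\tag{4.7}$$

For $k=0$ this follows from (a). Suppose that it holds up to some $k<n$. We take $B$ so large that $B^{-2s}\le\rho/2$.

*Step 1. Approximation of $u$.* Let $j\le k$, and let $P$ be an average of shifts $\tau^m$ with $0\le m<\ell_j$. By (a), (b) and (2.5),

$$\|u-P\mathbf f(x^j)\|\le\kappa E_j+CB^{-s}E_j+(2\ell_j/N)^{1/p}\le(\kappa+CB^{-s})\rho^j.\tag{4.8}$$

For large $B$ the right-hand side is at most $\rho^{j+1}$.

As $\ell_j$ divides $\ell_{j-1}$, we can write $M_{\ell_{j-1}}=M_{\ell_j}P_j$, where $P_j$ is an average of shifts by less than $\ell_{j-1}$. Put

$$G_0=\mathbf f(x^0),\qquad G_j=\mathbf f(x^j)-P_j\mathbf f(x^{j-1}).$$

Comparing both terms with $u$, and using $\|u\|\le1$ for $j=0$, we obtain

$$M_{\ell_k}\mathbf f(x^k)=\sum_{j=0}^kM_{\ell_j}G_j,\qquad\|G_j\|\le2\rho^j.\tag{4.9}$$

*Step 2. Use of* (4.6). Write $x,\xi,E,h$ for the quantities with index $k+1$. The element $(\tau x)_t$ is a mean of $y_0,\dots,y_{t-1}$. Hence (4.6) gives $\langle y-u,\phi(y-\tau x)\rangle\le1/N$. By (a) and (b), $\|y-x\|\le1$ and $\|x-\tau x\|\le Ch^{-s}$. Therefore (2.1) yields

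$$E^p=\langle y,\xi\rangle\le\langle u,\xi\rangle+Ch^{-s\sigma}.$$

On the other hand, $\|\xi\|_{p'}\le E^{p-1}$. By (4.8), (4.9) and (c),

$$\langle u,\xi\rangle\le\Big[(\kappa+CB^{-s})\rho^k+C\sum_{j=0}^kB^{-s-2s(k-j)}\rho^j\Big]E^{p-1}\le(\kappa+CB^{-s})\rho^kE^{p-1}.$$

For $a,b\ge0$, the inequality $E^p\le aE^{p-1}+b^p$ implies $E\le a+b$. Since $h\ge B^{2n}$, we conclude that

$$E_{k+1}\le(\kappa+CB^{-s})\rho^k+CB^{-2ns\sigma/p}.$$

Choose $B$, independently of $n\ge1$, so that $CB^{-s}\le(\rho-\kappa)/2$ and the last term is at most $(\rho-\kappa)\rho^n/2$. This proves (4.7).

Finally, $\|y-\tau y\|\le2\|y-x^n\|+\|x^n-\tau x^n\|\le C\rho^n$, which gives the assertion. □

We can now answer Question 1.1 for the curve.

**Theorem 4.4.** *Assume* (H). *There are $C$ and $\gamma$, depending only on $p$ and $\kappa$, such that*

$$N_{\varepsilon D}(v_\lambda)\le C\varepsilon^{-\gamma}\qquad\forall\varepsilon\in(0,1].\tag{4.10}$$

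*In particular, $\sum_i\|v_{\lambda_{i+1}}-v_{\lambda_i}\|^{\gamma+1}\le CD^{\gamma+1}$ for every increasing sequence $(\lambda_i)$.*

*Proof.* The last assertion follows from (4.10) by grouping the increments according to their dyadic size. By Theorem 4.1, it remains to prove (4.10) for $p\ne2$.

Choose $N=B^{4n}$ so that the bound of Proposition 4.3 is less than $\varepsilon/2$ and $N\ge N_0(p)$, where $N_0(p)$ is specified below. This can be done with $N\le C\varepsilon^{-C}$. Put

$$L=\Big\lceil\frac{2(N^{c_*}+1)}{(1-\kappa)\varepsilon}\Big\rceil.$$

Suppose that the curve has $N(L+1)$ jumps of size at least $\varepsilon$. Select $N$ of them, with at least $L$ other jumps between any two selected ones.

Put $y_0=0$, and go through the selected jumps in decreasing order of the parameter. At the $t$th one, choose an endpoint $\lambda_t$ such that $y_t=v_{\lambda_t}$ satisfies

$$\|y_t-y_{t-1}\|\ge\varepsilon/2.\tag{4.11}$$

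By (2.4), $\lambda_j/\lambda_t\ge2\exp(N^{c_*})$ whenever $1\le j<t$.

Fix $t$ and a mean $g$ of $t$ variables. By (1.3) and (2.3), each of the sets $\lambda_tAy_0,\dots,\lambda_tAy_{t-1}$ contains an element of norm at most $\exp(-N^{c_*})$. Theorem 3.4, applied to $\lambda_tA$, gives $w$ and $a\in\lambda_tAw$ with

$$\|g(y_0,\dots,y_{t-1})-w\|+\|a\|\le2^{-N}.$$

Since $f(y_t)-y_t\in\lambda_tAy_t$, accretivity yields

$$\langle y_t-f(y_t),\phi(y_t-w)\rangle\le2^{-N}\|y_t-w\|^{p-1}.$$

Now $\|g(y_0,\dots,y_{t-1})\|\le N$. By (2.1), the left-hand side of (4.6) is at most $CN^{p-1}2^{-\sigma N}$. We choose $N_0(p)$ so that this is at most $1/N$ for $N\ge N_0(p)$.

Proposition 4.3 now contradicts (4.11). Hence $N_\varepsilon(v_\lambda)<N(L+1)\le C\varepsilon^{-\gamma}$. □

*Remark 4.5.* The theorem applies to $A=I-T$ for every continuous pseudocontractive $T:X\to X$ with a fixed point, since such an $A$ is $m$-accretive by [2, Fact 2.2].

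It also implies that $v_\lambda$ converges as $\lambda\to\infty$. The limit is a zero of $A$, because $A$ has a closed graph. It solves (1.1) over $A^{-1}0$, because $\langle\mathcal Fv_\lambda,J(v-v_\lambda)\rangle\ge0$ for all $v\in A^{-1}0$. This solution is unique by strong accretivity.

## 5. Applications

### 5.1. Applications to the Generalized Hybrid Steepest-Descent Algorithm

As in [2, Algorithm 4.1], the mapping may change at each step and need not be continuous.

**Theorem 5.1.** *Let $T:X\to X$ be nonexpansive, and assume* (H) *with $A=I-T$. Let $0<a<1$, $b>0$, and $\alpha_n=(n+1)^{-a}$. Starting from $x_1$ with $\|x_1-z\|\le D$, define*

$$x_{n+1}=T_n[x_n-\alpha_n\mathcal Fx_n],$$

*where the mappings $T_n$ satisfy $\|T_ny-Ty\|\le D\alpha_nn^{-b}$ at $y=x_n-\alpha_n\mathcal Fx_n$. Then there are $C$ and $\gamma$, depending only on $p,\kappa,a,b$, such that*

$$N_{\varepsilon D}(x_n)\le C\varepsilon^{-\gamma}\qquad\forall\varepsilon\in(0,1].$$

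*The limit of $(x_n)$ solves* (1.1) *over $F[T]$.*

*Proof.* Constants here may also depend on $a,b$. Write $u_n=v_{1/\alpha_n}$ and $z_n=Tu_n=u_n+\alpha_n\mathcal Fu_n$. By (2.3) and (2.4),

$$\|z_n-u_n\|\le2\alpha_n,\qquad\|z_n-\alpha_n\mathcal Fz_n-u_n\|\le4\alpha_n^2,\qquad\|z_{n+1}-z_n\|\le C/n.$$

Let $\beta=\min\{a,b,1-a\}$ and $e_n=\|x_n-z_n\|$. Then $e_1\le2$, and

$$e_{n+1}\le\big(1-(1-\kappa)\alpha_n\big)e_n+C\alpha_nn^{-\beta}.$$

Choose $n_0$ so that $(1-\kappa)\alpha_n\ge2\beta/n$ for $n\ge n_0$. For a sufficiently large constant $C'$, the bound $e_n\le C'n^{-\beta}$ holds up to $n_0$, and the recursion preserves it afterwards.

Thus $\|x_n-u_n\|\le\varepsilon/4$ for $n\ge C\varepsilon^{-1/\beta}$, and so

$$N_\varepsilon(x_n)\le C\varepsilon^{-1/\beta}+N_{\varepsilon/2}(v_\lambda).$$

Apply Theorem 4.4 and Remark 4.5. □

Taking $T_n=T$ to be a resolvent of an $m$-accretive operator covers the prox-Tikhonov scheme of [2, Algorithm 5.3] with a constant proximal parameter. We also obtain a rate of metastability of the same simple form as the Hilbert space rate for resolvents in [5].

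**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $\varepsilon\in(0,1]$ and $g:\mathbb N\to\mathbb N$. Put $n_0=1$ and $n_{i+1}=n_i+g(n_i)$. Then, for some $i\le C\varepsilon^{-\gamma}$,*

$$\|x_j-x_k\|<\varepsilon D\qquad\forall j,k\in[n_i,n_i+g(n_i)].$$

*Proof.* Each interval on which the conclusion fails contains an $\varepsilon D$-jump. □

### 5.2. Applications to Nested Retracts

**Theorem 5.3.** *Let $X=L_p(\mu)$, $1<p<\infty$. Let $Q_n:X\to K_n$ be sunny nonexpansive retractions onto an increasing or decreasing sequence of sets. If $z\in\bigcap_nK_n$, $D>0$ and $\|u-z\|\le D$, then*

$$N_{\varepsilon D}(Q_nu)\le C(p)\,\varepsilon^{-\max\{p,p'\}}\qquad\forall\varepsilon>0.$$

*Proof.* Normalize so that $z=0$ and $D=1$. Take the $N\le2n$ endpoints of $n$ jumps, relabeled so that $K_1\subset\dots\subset K_N$, and put $y_t=Q_tu$.

If $p=2$, Fact 2.2(b) gives

$$\|y_t-y_{t-1}\|^2\le\|u-y_{t-1}\|^2-\|u-y_t\|^2,$$

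and summation finishes the proof.

Let $p\ne2$. Extend $y$ by zero and apply Proposition 4.2 with $h=1$. By Proposition 3.3, the set $K_t=F[Q_t]$ is closed under means, so $x_t\in K_t$ for $1\le t\le N$. Fact 2.2(b) and Proposition 4.2(d) give

$$E^p=\sum_{t=1}^N\langle y_t,\xi_t\rangle\le\Big\langle u,\sum_{t=1}^N\xi_t\Big\rangle\le CN^{1/p-s}E^{p-1}.$$

By Proposition 4.2(a) and (b),

$$n^{1/p}\varepsilon\le\|y-\tau y\|\le CE\le Cn^{1/p-s}.$$

Hence $n\le C\varepsilon^{-1/s}$. □

## 6. Examples

We first observe that solutions over nested retracts can be approximated by points of a single regularization curve. Let $K_1\supset\dots\supset K_N$ be the ranges of nonexpansive retractions $Q_t$, and let $y_t$ solve (1.1) over $K_t$. Fix $\eta>0$ and put $T_1=Q_1$.

Suppose that $T_t$ is nonexpansive with $F[T_t]=K_t$. By Remark 4.5, we can choose $\lambda_t$, larger than the preceding parameters, at which the curve of $I-T_t$ is at distance less than $\eta$ from $y_t$. Put $T_{t+1}=(1-\theta)T_t+\theta Q_{t+1}$. Its fixed point set is $K_{t+1}$ by Fact 2.2(c).

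For fixed $\lambda$, the point $v_\lambda$ is the fixed point of the contraction $(f+\lambda T_{t+1})/(1+\lambda)$, so it depends continuously on $\theta$. A small $\theta>0$ therefore preserves all the inequalities already obtained. In the end, the curve of $I-T_N$ satisfies $\|v_{\lambda_t}-y_t\|<\eta$ for every $t$. Thus the following examples also give lower bounds for (4.10).

*Example 6.1.* The exponent in Theorem 5.3 is optimal. Consequently, (4.10) requires $\gamma\ge\max\{p,p'\}$, even for $\mathcal F=I-u$.

For $p\ge2$, take $u=N^{-1/p}(1,\dots,1)\in\ell_p^N$ and the nested coordinate projections. There are $N$ jumps of size $N^{-1/p}$.

For $p<2$, take $X=\ell_p^2$, $u=0$, $0<\varepsilon<1$ and $N=\lfloor\varepsilon^{-p'}\rfloor$. Put

$$y_t=\big(1+2t\varepsilon^{p'},\,(-1)^t\varepsilon\big),\qquad K_t=\operatorname{conv}\{y_t,\dots,y_N\}.$$

Every nonempty closed convex subset of a normed plane is a nonexpansive retract [20]. By Fact 2.2(a), there is a sunny nonexpansive retraction $Q_t$ onto $K_t$. Since $\phi$ is odd, increasing and multiplicative, in two dimensions we have

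$$\langle y,\phi(v)\rangle\ge0\iff\langle v,\phi^{-1}(y)\rangle\ge0.$$

The second condition is linear in $v$. For $j>t$,

$$\langle y_j-y_t,\phi^{-1}(y_t)\rangle\ge2\varepsilon^{p'}-2\varepsilon\cdot\varepsilon^{p'-1}=0.$$

Hence $Q_t0=y_t$ by Fact 2.2(b). There are $N-1$ jumps of size at least $2\varepsilon$, while $\|y_N\|\le4$.

*Example 6.2.* For $p=2$, no exponent smaller than $\pi/\arccos\kappa$ is admissible in (4.10).

The case $\kappa=0$ is contained in Example 6.1. Otherwise write $\kappa=\sin(\nu\pi/2)$ with $0<\nu<1$. Extend vectors of $\mathbb R^N$ by zero, and consider the bilinear form

$$\mathcal B(x,y)=\sum_nx_n(H_\nu y)_n.$$

Give $\mathbb R^N$ the Hilbert norm $\|x\|^2=\mathcal B(x,x)$, and let $G$ represent $\mathcal B$ in the corresponding inner product. By (4.1), $\|G\|\le L:=1/\cos(\nu\pi/2)$. For $\mathcal F=L^{-2}G$ it follows that

$$\|x-\mathcal Fx\|^2\le(1-L^{-2})\|x\|^2=\kappa^2\|x\|^2.$$

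Let $K_t$ consist of the vectors whose first $t$ coordinates equal $1$, and let $y_t$ be the indicator of $\{1,\dots,t\}$. For $x\in K_t$, the sequence $H_\nu(x-y_t)$ vanishes on $\{1,\dots,t\}$. So $\mathcal B(y_t,x-y_t)=0$, and $y_t$ solves (1.1) over $K_t$.

We have $\|y_t-y_{t-1}\|=1$, whereas (4.1) gives $\|y_N\|\le C_\nu N^{(1-\nu)/2}$. With $z=y_N$, there are therefore $N-1$ jumps of relative size at least $cN^{-(1-\nu)/2}$. This forces

$$\gamma\ge\frac2{1-\nu}=\frac\pi{\arccos\kappa}.$$

## 7. Concluding Remarks

(I) For linear contractive projections onto nested subspaces of $L_p$, uniform convexity gives the exponent $\max\{p,2\}$. Theorem 5.3 and Example 6.1 show that nonlinear retractions have the same exponent when $p\ge2$, and the strictly larger exponent $p'$ when $p<2$.

(II) For $p\ne2$, the exponent produced by Theorem 4.4 is large, and we do not know its optimal value. In particular, we do not know whether $\max\{p,p'\}$ suffices for all resolvent curves. Example 6.2 shows that, already for $p=2$, the exponent cannot be independent of $\kappa$.

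(III) The convergence theorems of [2] and the metastability bounds of [7, 8] allow more spaces and more domains than Theorem 4.4. Our proof uses the pointwise structure of $L_p$, and it evaluates resolvents at centers that may lie outside a given convex domain. It does not settle the corresponding question for arbitrary convex domains or for general uniformly smooth spaces.
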